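\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\varepsilon}

\title{From Hotelling to Metric Markets:\\ Approximate Equilibria and the Tolerance of Clients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent In Kohlberg's version of Hotelling's model, facilities compete by choosing locations, and clients weigh travel against waiting. Since exact equilibria often fail to exist, it has been proposed to let facilities ignore small gains while clients still optimize exactly. We ask whether this yields equilibria in arbitrary markets, with an approximation factor that depends neither on the market nor on the number of facilities.

If facilities may differ in attractiveness, by however small a fixed ratio, the answer is no. This holds for finite metric markets with two types of facilities whenever travel has positive weight. The answer becomes yes if clients also tolerate a relative loss $\eps>0$. For boundedly different facilities, every finite metric market then has a pure subgame perfect equilibrium with factor $O(\eps^{-1}\log(2/\eps))$, and a factor $\Omega(\eps^{-1/3})$ is necessary in the worst case.

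For identical facilities and tolerant clients we obtain the factor $6+6/\eps$ in every compact metric market, by a placement in which no facility stands alone. On connected, uniformly populated networks of total length one, the same placement has factor $14/\sqrt\alpha$ with exact clients, where $\alpha>0$ is the weight of waiting. Whether identical facilities and exact clients admit a universal constant remains open.
\end{abstract}

\section{Introduction}

Hotelling~\cite{Hotelling} explained the clustering of competitors by a game in which firms choose points on a line and every client visits the nearest firm. Kohlberg~\cite{Kohlberg} added waiting times, so that a client may walk past a crowded store to reach an empty one. His model has a weight $\alpha\in[0,1]$ and ranges from Hotelling's game at $\alpha=0$ to load balancing at $\alpha=1$.

Exact equilibria are scarce in this model~\cite{Peters}. Feldotto, Lenzner, Molitor and Skopalik~\cite{Feldotto} therefore proposed \emph{approximate} subgame perfect equilibria, in which a facility relocates only if this multiplies its utility by more than a factor $\rho$. For the uniformly populated line they gave proofs and simulations indicating that $\rho\approx1.08$ suffices to keep facilities in co-located pairs. In this sense the \emph{principle of minimum differentiation} survives congestion. They also argued that approximate equilibria are the appropriate prediction for the many other location games without exact equilibria.

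This paper examines that proposal in general markets. Real clients are spread unevenly over road networks or spaces of product characteristics, and real competitors are rarely identical. A general theory would need a factor $\rho$ that works for every market and every number of facilities.

It turns out that the existence of such a factor depends on a detail of the definition. In~\cite{Feldotto} only the facilities ignore small gains, whereas a client changes her facility for any gain at all. With such clients, an arbitrarily small difference between facilities rules out every constant factor. If clients also ignore gains below some fixed percentage, a constant factor always exists, and its worst-case value is polynomial in the inverse of that percentage.

\subsection{Related Work}

Eaton \& Lipsey~\cite{Eaton} described the equilibria of Hotelling's game on the line. Peters et al.~\cite{Peters} studied exact equilibria of Kohlberg's model, including a variant with facility-dependent waiting times. The closest work to ours is that of Feldotto et al.~\cite{Feldotto}. They prove a factor of at most $1.0866$ for four to ten facilities on the uniform line, and support a factor of about $1.08$ for more facilities. Our constants are much larger and do not improve on theirs in that market.

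For $\alpha=0$, equilibria may fail to exist on graphs~\cite{Durr}. On a fixed network, exact equilibria exist for uniform clients~\cite{FournierScarsini}, and approximate ones for regular densities~\cite{Fournier}, once the number of facilities exceeds a bound depending on the instance. Bhaskar \& Pyne~\cite{Bhaskar} obtain additive guarantees for arbitrary distributions on the line. Krogmann et al.~\cite{K21,K23,K24} prove existence and approximation results for two-stage games on graphs. Their clients have a fixed shopping range and care only about congestion within it.

Social choice theory studies sets of locations from which no entrant can draw many clients. Such sets exist for arbitrary rankings, up to a constant factor in the size of the defecting group~\cite{Jiang}. In metric spaces they exist without this loss if clients tolerate a factor $1+\sqrt2$~\cite{ChenFain}. These results do not require that each chosen location keeps enough clients, which an equilibrium does. Greenberg \& Weber~\cite{Greenberg} meet both requirements for single-peaked preferences on a line.

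Several of our tools are borrowed. Tolerant clients correspond to boundedly rational users in traffic networks~\cite{Mahmassani}, and scaling distances by attractiveness goes back to Reilly~\cite{Reilly}. Our upper bounds compare utilities with marginal contributions to a potential, as in~\cite{Vetta,ChenRoughgarden}, and use neighborhood radii as in~\cite{Jung}. Our lower bound uses the digraphs that Anbalagan et al.~\cite{Anbalagan} derived from a theorem of Haight~\cite{Haight} in order to study bimatrix games.

\subsection{Our Contribution}

We consider Kohlberg's model on a metric space with an arbitrary client distribution. Facilities may differ in attractiveness and service speed by a ratio of at most $\kappa\ge1$. In a $(\rho,\eps)$-SPE no facility can gain more than a factor $\rho$, and no client more than a factor $1+\eps$. Let $\rho^*(\eps)$ be the infimum of all $\rho$ such that every game on a finite market, with given $\kappa$ and $\alpha$, has a $(\rho,\eps)$-SPE. Our main result is that for every fixed $\kappa>1$ and every $\alpha<1$,
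\[
\rho^*(0)=\infty
\qquad\text{and}\qquad
\Omega\big(\eps^{-1/3}\big)\le\rho^*(\eps)\le O\big(\eps^{-1}\log(2/\eps)\big)\quad\text{for }0<\eps\le1,
\]
with constants that depend only on $\kappa$.

For the lower bound (Theorem~\ref{thm:lower}) we build a market in which each strong facility drives out some weak competitors, whose remaining clients become available. However the strong facilities are placed, these clients are contested very unevenly, and one deviation collects a harmonic sum of them.

For the upper bound (Theorem~\ref{thm:upper}) we construct an approximate potential. It measures the logarithm of a client's cost, but only on those distance scales at which the population around her grows. This restriction makes the factor independent of the size, dimension and aspect ratio of the market.

Finally, we return to identical facilities and to minimum differentiation. For $n\ge2$ facilities in any compact market we give one placement, independent of $\alpha$ and $\eps$, which
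\begin{itemize}
\item[(1)] co-locates every facility with another one,
\item[(2)] yields a $(6+6/\eps,\eps)$-SPE for all $\alpha\in[0,1]$ and $\eps\in(0,1]$ (Theorem~\ref{thm:pairs}), and
\item[(3)] yields a $(14/\sqrt\alpha,0)$-SPE for all $\alpha>0$ if the market is a connected, uniformly populated network of total length one (Corollary~\ref{cor:network}).
\end{itemize}
Statement (3) uses the solution concept of~\cite{Feldotto} unchanged. We do not decide whether $\rho^*(0)$ is finite for $\kappa=1$.

\section{Model and Preliminaries}

A \emph{market} consists of a compact metric space $(X,d)$, a Borel probability measure $\mu$ on $X$, and a nonempty closed set $F\subseteq X$ of sites. It is \emph{finite} if $X$ is finite. The clients form a continuum whose positions are distributed according to $\mu$. Formally they are the points of $X\times[0,1]$, so that clients at the same position may choose differently.

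There are $n\ge2$ facilities. A \emph{placement} $\mathsf s=(s_1,\dots,s_n)\in F^n$ specifies their locations. A \emph{client mapping} measurably assigns a facility to each client. The utility of facility $i$ is its \emph{load} $\ell_i$, the mass of its clients. A client at position $z$ who uses facility $i$ has cost
\[
c_i(z)=(1-\alpha)\,a_i\,d(z,s_i)+\alpha\,w_i\,\ell_i ,
\]
where $\alpha\in[0,1]$ and $a_i,w_i\in[1,\kappa]$. A smaller $a_i$ means a more attractive facility, and a smaller $w_i$ a faster one. Facilities are \emph{identical} if $\kappa=1$. The model of~\cite{Feldotto} has identical facilities, $X=F=[0,1]$ and uniform $\mu$.

We ignore null sets of clients. We write $\log$ for the logarithm to base two and $\log^+x=\max\{0,\log x\}$. Note that $\log(1+\eps)\ge\eps$ for $\eps\in[0,1]$.

\paragraph{Approximate Pure Subgame Perfect Equilibrium}
A client mapping is an \emph{$\eps$-equilibrium} if every client, at position $z$ say, has cost at most $(1+\eps)\min_jc_j(z)$. It is \emph{exact} if this holds with $\eps=0$. A \emph{$(\rho,\eps)$-SPE} consists of a placement $\mathsf s$ and a client mapping for every placement, such that
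\begin{enumerate}
\item $\ell_i(\mathsf s_{-i},y)\le\rho\cdot\ell_i(\mathsf s)$ for all facilities $i$ and all $y\in F$, and
\item each of these client mappings is an $\eps$-equilibrium.
\end{enumerate}
Proper deviations of different facilities lead to different placements. Hence, to construct a $(\rho,\eps)$-SPE, we may choose the $\eps$-equilibrium separately for each deviation.

\paragraph{Client Behavior in the Subgame}
By a theorem of Schmeidler~\cite{Schmeidler}, a nonatomic game with finitely many actions has a pure equilibrium if costs are measurable in the player and depend continuously on the masses choosing each action. So every placement has an exact client equilibrium. The same holds for the modified cost functions used below.

\section{Analytical Results}

We begin with two tools. The first says that tolerant clients can react to a change with inertia.

\begin{lemma}\label{lem:inertia}
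Consider an $\eps$-equilibrium for some set of placed facilities, with loads $\ell_j$.
\begin{itemize}
\item[(a)] If a facility is added, there is an $\eps$-equilibrium in which no client's cost has increased. Every client of the new facility had positive cost before, and her cost has dropped by a factor of at least $1+\eps$.
\item[(b)] If one of at least two facilities is removed, there is an $\eps$-equilibrium in which every remaining facility $j$ has load $\ell_j'\ge\ell_j$. The cost of each former client of $j$ has grown by a factor of at most $\ell_j'/\ell_j$.
\end{itemize}
\end{lemma}

\begin{proof}
For $\alpha=0$, in (a) we move exactly those clients whose cost exceeds $1+\eps$ times their cost at the new facility. In (b) we move the clients of the removed facility to their best remaining option.

Let $\alpha>0$. Define \emph{perceived} costs by letting each client divide the cost of her old facility by $1+\eps$. The old mapping is an exact equilibrium for the perceived costs. After the change, take an exact equilibrium for the same perceived cost functions. It is an $\eps$-equilibrium for the true costs.

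Of these two equilibria, let $p_j$ be the loads in the one with the smaller facility set $I$, and $q_j$ the loads in the other. We claim that $H=\{j\in I:q_j>p_j\}$ is empty, by a standard argument (cf.~\cite{Milchtaich}). Under $p$, the facilities in $H$ are strictly cheaper than under $q$, and those in $I\setminus H$ are not cheaper. So every client who uses $H$ under $q$ also uses $H$ under $p$. This gives $\sum_{j\in H}q_j\le\sum_{j\in H}p_j$, which forces $H=\emptyset$.

Thus the old facilities do not gain load in (a), and the remaining ones do not lose load in (b). A client either stays with her old facility $j$, or she pays at most $1/(1+\eps)$ times the new cost of $j$. Both statements follow, since for $\alpha>0$ all clients have positive cost.
\end{proof}

For $m\in(0,1]$, let $R_m(y)$ be the smallest radius of a closed ball around $y$ with mass at least $m$. The function $R_m$ is $1$-Lipschitz, and the open ball of radius $R_m(y)$ around $y$ has mass at most $m$. The second tool turns one badly served position into a badly served group.

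\begin{lemma}\label{lem:ball}
Let $m\in(0,1]$, $\theta\ge0$ and $b(z)=\min_{y\in F}\max\{d(z,y),R_m(y),\theta\}$. Let $C\colon X\to\mathbb R$ be $\kappa$-Lipschitz, let $K>2\kappa$, and suppose that $C(z)>Kb(z)$ for some $z$. Then there are a site $y$, a number $\beta\ge\theta$ and a set $A\subseteq X$ with $\mu(A)\ge m$ such that all $u\in A$ satisfy
\[
d(u,y)\le\beta,\qquad b(u)\le\beta,\qquad C(u)>(K-2\kappa)\beta,\qquad Kb(u)\ge(K-2\kappa)\beta .
\]
\end{lemma}

\begin{proof}
Let $z$ maximize the continuous function $C-Kb$. Put $\beta=b(z)$, let $y$ attain the minimum defining $b(z)$, and let $A$ be the closed ball of radius $R_m(y)$ around $y$. The first two inequalities are immediate. For $u\in A$ we have $d(u,z)\le2\beta$, so $C(u)\ge C(z)-2\kappa\beta>(K-2\kappa)\beta$. The choice of $z$ gives $Kb(u)\ge K\beta-(C(z)-C(u))\ge(K-2\kappa)\beta$.
\end{proof}

\subsection{Exact and Almost Exact Clients}

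Anbalagan et al.~\cite[Theorem~4.4]{Anbalagan} proved that for all positive integers $k$ and $l$ there is a finite digraph in which every directed cycle has length at least $k$ and every set of at most $l$ vertices has a common in-neighbor. We need a version with labels.

\begin{lemma}\label{lem:digraph}
For every $N\ge1$ and every finite nonempty set $\mathcal I$ there is a finite digraph with arc labels from $\mathcal I$ such that every set $W$ of at most $N$ vertices has the following properties.
\begin{itemize}
\item[(a)] $W$ contains no directed cycle, and in particular no loop.
\item[(b)] For every $\varphi\colon W\to\mathcal I$, some vertex has an arc with label $\varphi(v)$ to each $v\in W$.
\end{itemize}
\end{lemma}

\begin{proof}
Take the digraph above with $k=N+1$ and $l=N$. Replace each vertex by $M$ copies, and each arc by all arcs between the corresponding copies. A directed cycle projects to a closed walk of the same length, so (a) holds. Now label the arcs independently and uniformly at random. Each $W$ has at least $M$ common in-neighbors, so (b) fails for a given pair $(W,\varphi)$ with probability at most $(1-|\mathcal I|^{-N})^M$. The number of pairs is polynomial in $M$. Hence a suitable labeling exists for large $M$.
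\end{proof}

By (a), the vertex in (b) lies outside $W$. In particular, the digraph has more than $N$ vertices.

\begin{theorem}\label{thm:lower}
Let $1<\kappa\le5/4$ and $\alpha\in[0,1)$, and let $r\ge2$ be an integer. There is a game on a finite market with $F=X$, $a_i\in\{1,\kappa\}$ and $w_i=1$ for all $i$, which has no $(r,\eps)$-SPE for any
\[
0\le\eps\le\frac{\ln\kappa}{30r^3}.
\]
\end{theorem}

\begin{proof}
It suffices to treat the largest $\eps$. Put $L=29r^3$, $N=2^L$, $g=L+3$ and $\lambda=\kappa^{1/g}$. Since $g<30r^3$, we have $\lambda>1+\eps$. Apply Lemma~\ref{lem:digraph}, where the labels are the half-open dyadic subintervals of $[0,1)$ of lengths $2^{-j}$ with $0\le j\le L$. We call the vertices of the digraph \emph{hubs}.

\medskip\noindent\emph{The market.}
We give masses before normalization. Each hub has $3r$ \emph{towns} of its own. A town consists of one point called its \emph{center}, $7r$ points called \emph{outlets}, and the following clients:
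\begin{itemize}
\item \emph{residents} of mass $2r$ for each outlet,
\item \emph{commuters} of mass $14r^2$, and
\item \emph{shoppers} of mass $1$.
\end{itemize}
So a town has mass $28r^2+1\le29r^2$. The number $n$ of facilities is the total number of outlets minus one. Of these, $N$ are \emph{strong}, with $a_i=1$, and the others are \emph{weak}, with $a_i=\kappa=\lambda^g$. Hubs, centers and outlets carry no mass. Each client group is spread over its own \emph{client points}, each of mass $1/(Nn)$. The shopper points of a town are indexed by the multiples $\zeta$ of $1/(Nn)$ in $[0,1)$.

Each pair of distinct points has an integer \emph{level}. For a client point in a town of hub $v$, the levels are as follows.
\begin{center}
\begin{tabular}{l|l|c}
client & other point & level\\\hline
resident & her own outlet & $-2g$\\
 & any other outlet of her town & $-1$\\\hline
commuter & the center of her town & $1-g$\\
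 & any outlet of her town & $-1$\\
 & the hub $v$ & $0$\\\hline
shopper $\zeta$ & the center of her town & $-g$\\
 & any outlet of her town & $-1$\\
 & a hub with an arc to $v$ labeled $I\ni\zeta$, $|I|=2^{-j}$ & $L+1-j$
\end{tabular}
\end{center}
All other pairs have level $g$. Points at level $e$ have distance $D\lambda^e$. Nonzero distances differ by a factor of at most $\kappa^3<2$, so this is a metric.

For a client, define the \emph{rank} of a strong facility as the level of its location, and the rank of a weak facility as that level plus $g$. A facility on her own point has rank $-\infty$. Her travel cost to a facility of rank $e$ is $(1-\alpha)D\lambda^e$, and after normalization her waiting cost is at most $1$. Since $\lambda>1+\eps$, we can choose $D$ so large that in every $\eps$-equilibrium of every placement, each client uses a facility of minimum rank.

Suppose that an $(r,\eps)$-SPE exists. There are more than $N$ hubs, so the number of weak facilities is at least half the number of outlets. Thus some weak facility, which we call \emph{poor}, has load at most $2\cdot29r^2/(7r)<9r$. Note also that the occupied client points have total mass at most $1$.

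\medskip\noindent\emph{Step 1: every town has an occupied outlet.}
Otherwise the poor facility moves to an outlet of that town. It has rank at most $g-1$ for all residents of the town, while other facilities have rank at least $g$ unless they occupy the resident's own point. It obtains at least $14r^2-1>r\cdot9r$, a contradiction. Consequently every client uses a facility of rank at most $g-1$.

\medskip\noindent\emph{Step 2: every facility has load greater than $1$.}
Some outlet is unoccupied. Any facility moving there has rank at most $-g$ for its residents and obtains at least $2r-1>r$. This proves the claim. Together with Step~1, it shows that no facility is on a client point and no weak facility is on a hub.

\medskip\noindent\emph{Step 3: all strong facilities are on hubs.}
A facility on a center or outlet serves only that town, so its load is at most $29r^2$. There is a hub such that no strong facility is on it or in one of its towns. A strong facility moving there wins the commuters of all $3r$ towns, who have mass $42r^3>r\cdot29r^2$.

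\medskip\noindent\emph{Step 4: a center is occupied if and only if the hub of its town is not.}
If the hub is occupied, a weak facility on the center has rank $1$ for the commuters and loses them to the hub. It serves only shoppers, contrary to Step~2. If both points are unoccupied, the poor facility moves to the center and wins the commuters, who have mass $14r^2>r\cdot9r$.

\medskip\noindent\emph{Step 5: some strong facility gains more than a factor $r$.}
Let $W$ be the set of occupied hubs and $k=|W|\in\{1,\dots,N\}$. In a town with an occupied center, no client uses a strong facility. In the other towns, only commuters and shoppers do. By Step~4, some strong facility $i$ therefore has load
\begin{equation}\label{eq:poor}
\ell_i\le 3r\,\frac kN\,(14r^2+1).
\end{equation}

By Lemma~\ref{lem:digraph}(a), we can order $W$ as $v_1,\dots,v_k$ such that all arcs from $W$ to $v_p$ start in $\{v_1,\dots,v_{p-1}\}$. There are at least $p$ dyadic intervals of length $2^{-\lceil\log p\rceil}$. So one of them, say $I_p$, contains none of the labels of these arcs. Dyadic intervals are nested or disjoint. Hence any such label that meets $I_p$ is strictly longer than $I_p$.

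By Lemma~\ref{lem:digraph}(b), some hub has an arc labeled $I_p$ to $v_p$ for every $p$. Let $i$ move to this hub, and consider a shopper with index in $I_p$ in a town of $v_p$. For her, $i$ has rank at most $L+1$ and has smaller rank than every other strong facility. Her center is unoccupied, so all weak facilities have rank at least $g-1=L+2$. Therefore she uses $i$, and the new load of $i$ is at least
\[
3r\sum_{p=1}^k2^{-\lceil\log p\rceil}\ \ge\ 3r\,\frac kN\sum_{p=1}^N2^{-\lceil\log p\rceil}\ =\ 3r\,\frac kN\Big(1+\frac L2\Big).
\]
The inequality holds because the summands are nonincreasing. Since $1+L/2>r(14r^2+1)$, the new load exceeds $r\ell_i$ by~\eqref{eq:poor}. This is a contradiction.
\end{proof}

Allowing a larger $\kappa$ only adds games. So for every $\kappa>1$ and $\alpha<1$ we get $\rho^*(0)=\infty$ and $\rho^*(\eps)=\Omega(\eps^{-1/3})$.

\subsection{Tolerant Clients}

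The shoppers in Theorem~\ref{thm:lower} distinguish many nearly equal costs. We now show that any fixed tolerance excludes such examples, even if the distances in the market span arbitrarily many orders of magnitude.

\begin{theorem}\label{thm:upper}
Let $\kappa\ge1$, $\eps\in(0,1]$ and $\Lambda=\log(64\kappa)$. For all $n\ge2$ and $\alpha\in[0,1]$, every game on a finite market with $a_i,w_i\in[1,\kappa]$ has a $(\rho,\eps)$-SPE with
\[
\rho=\frac{8\Lambda}{\eps}\Big(7+\log\frac\Lambda\eps\Big).
\]
\end{theorem}

\begin{proof}
For $\alpha=1$ locations are irrelevant. Otherwise we absorb the factor $1-\alpha$ into the metric, so that $c_j(z)=a_jd(z,s_j)+\alpha w_j\ell_j$.

\medskip\noindent\emph{The potential.}
A \emph{scale} is a number $m\in\{1,\frac12,\frac14,\dots\}$. Put
\[
b_m(z)=\min_{y\in F}\max\{d(z,y),\,R_m(y),\,\alpha m\}.
\]
For every placement, client mapping, facility $j$ and scale $m$,
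\begin{equation}\label{eq:floor}
\text{the clients of $j$ with $c_j(z)<b_m(z)$ have mass at most $\min\{\ell_j,m\}$.}
\end{equation}
This is trivial if $\ell_j\le m$. Otherwise $c_j(z)\ge\max\{d(z,s_j),\alpha m\}$, so $c_j(z)<b_m(z)$ implies $d(z,s_j)<R_m(s_j)$.

Call $[b_m(z),64\kappa\, b_m(z)]$ the \emph{window} of $z$ at scale $m$, and let $\mathcal W_z$ be the union of the windows of $z$. We measure sets of costs by their logarithmic length $\int \mathrm dt/(t\ln2)$, so each window has length at most $\Lambda$. Define
\[
V_z(c)=\mathbf 1[c=0]+\int_{\mathcal W_z\cap(c,\infty)}\frac{\mathrm dt}{t\ln2}.
\]
This function is nonincreasing, and multiplying $c$ by $\xi\ge1$ lowers it by at most $\log\xi$. If a mass $x_{zj}$ of clients at $z$ uses facility $j$, let
\[
\Phi=\sum_{z,j\,:\,x_{zj}>0}x_{zj}\,V_z(c_j(z)).
\]
For each of the finitely many placements, the vectors $x$ that come from $\eps$-equilibria form a nonempty compact set. For $\alpha=0$ there are only finitely many distinct windows, and $\Phi$ is finite and linear in $x$. For $\alpha>0$ we have $c_j(z)\ge\alpha x_{zj}$ and $V_z(c)\le\log^+(64\kappa b_1(z)/c)$ for $c>0$, so $\Phi$ is continuous in $x$. Hence we can choose a placement $\mathsf s$ and an $\eps$-equilibrium that jointly maximize $\Phi$.

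\medskip\noindent\emph{The reaction to a deviation.}
Fix a facility $i$ with load $\ell$. Remove it by Lemma~\ref{lem:inertia}(b), and let $G$ be the resulting decrease of $\Phi$. Then add it at a site $y$ by Lemma~\ref{lem:inertia}(a), and let $\ell'(y)$ be its new load. For $y\ne s_i$ this is the client mapping that we assign to $(\mathsf s_{-i},y)$. By maximality, adding $i$ at any site raises $\Phi$ by at most $G$. No client contributes negatively to this increase, so in particular $G\ge0$. We show that $\ell'(y)\le4G/\eps$ and then bound $G$ in terms of $\ell$.

Let $C(z)=\min_{j\ne i}c_j(z)$ in the intermediate state without $i$. The function $C$ is $\kappa$-Lipschitz, and in that state every client at $z$ pays between $C(z)$ and $2C(z)$. Call a scale $m$ \emph{neglected} if $C(z)>32\kappa\,b_m(z)$ for some $z$. Let $m^*$ be the largest neglected scale, or $0$ if there is none. Then
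\begin{equation}\label{eq:cap}
\text{for every scale $m>m^*$, a client at $z$ pays at most $64\kappa\,b_m(z)$ in the state without $i$.}
\end{equation}

\medskip\noindent\emph{Step 1: if $\ell'(y)>4m^*$, then $G\ge\eps\,\ell'(y)/2$.}
Choose a scale $m$ with $\ell'(y)/4<m\le\ell'(y)/2$. By~\eqref{eq:floor}, at least half of the new clients of $i$ pay at least $b_m(z)$. By~\eqref{eq:cap}, they paid at most $64\kappa\,b_m(z)$ before $i$ was added. Their costs were positive and have dropped by a factor of at least $1+\eps$ within one window. So each of them gains at least $\log(1+\eps)\ge\eps$ in $V_z$.

\medskip\noindent\emph{Step 2: $G\ge\eps m^*$.}
Assume $m^*>0$. Apply Lemma~\ref{lem:ball} with $m=m^*$, $\theta=\alpha m^*$ and $K=32\kappa$ to obtain $y$, $\beta$ and $A$, and add $i$ at $y$. If $\ell'(y)>4m^*$, Step~1 proves the claim. Otherwise, for $u\in A$,
\[
c_i(u)\le\kappa\beta+4\kappa\alpha m^*\le5\kappa\beta .
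\]
So every client at $u$ now pays at most $10\kappa\beta$, whereas she paid more than $30\kappa\beta$ before. By Lemma~\ref{lem:ball}, her window at scale $m^*$ contains $[10\kappa\beta,30\kappa\beta]$. If $\beta>0$, she gains at least $\log3$. If $\beta=0$, she gains at least $1$ from the indicator in $V_u$. Thus $G\ge\mu(A)\ge m^*$.

Steps 1 and 2 together give
\begin{equation}\label{eq:dev}
\ell'(y)\le\max\{4m^*,\,2G/\eps\}\le4G/\eps\qquad\text{for all }y\in F.
\end{equation}

\medskip\noindent\emph{Step 3: bounding $G$.}
When $i$ is removed, the other loads grow from $\ell_j$ to $\ell_j'$, by $\ell$ in total. The former clients of these facilities therefore lose at most
\[
\sum_{j\ne i,\ \ell_j>0}\ell_j\log\frac{\ell_j'}{\ell_j}\le\frac{\ell}{\ln2}\le2\ell .
\]
Now consider a former client of $i$ at $z$ whose cost rises from $c$ to $c'$. She loses at most $1$ plus the length of $\mathcal W_z\cap(c,c']$. The windows with $b_m(z)\le c$ all end by $64\kappa c$, so together they contribute at most $\Lambda$. By~\eqref{eq:cap}, the windows with $m>m^*$ all start at $c'/(64\kappa)$ or later, so together they also contribute at most $\Lambda$. Each remaining window has $m\le m^*$ and $c<b_m(z)$, and contributes at most $\Lambda$. Summing over the clients of $i$ and using~\eqref{eq:floor}, we get
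\[
G\le(3+2\Lambda)\,\ell+\Lambda\sum_{\text{scales }m\le m^*}\min\{\ell,m\}.
\]

If $\ell=0$, then $G=0$, and by~\eqref{eq:dev} every deviation yields load $0$. Otherwise the last sum is at most $\ell\,(3+\log^+(m^*/\ell))$. Put $h=G/(\Lambda\ell)$. Using $\Lambda\ge6$, Step~2 and $\log^+h\le1+h/2$, we obtain
\[
h\le6+\log^+\frac{h\Lambda}{\eps}\le7+\log\frac\Lambda\eps+\frac h2 .
\]
Hence $h\le2(7+\log(\Lambda/\eps))$, and~\eqref{eq:dev} gives $\ell'(y)\le4\Lambda h\ell/\eps\le\rho\ell$.
\end{proof}

\subsection{Co-locating Facilities}

From now on facilities are identical, and the market need not be finite. A single scale then suffices, and we can insist on co-location. We first select the occupied sites. For $n\ge4$ let
\[
b(z)=\min_{y\in F}\max\{d(z,y),R_{4/n}(y)\}.
\]
For a finite set $S\subseteq F$, partition $X$ into \emph{cells} by assigning each point to a nearest site of $S$, with ties broken by a fixed order. Let $v_s$ be the mass of the cell of $s\in S$.

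\begin{lemma}\label{lem:sites}
For $n\ge4$ there is a finite nonempty set $S\subseteq F$ such that
\begin{itemize}
\item[(a)] $v_s\ge2/n$ for all $s\in S$,
\item[(b)] $d(z,S)\le4b(z)$ for all $z\in X$, and
\item[(c)] $\mu\{z:(1+\eps)\,d(z,y)<d(z,S)\}\le\frac4n\big(1+\frac1\eps\big)$ for all $y\in F$ and $\eps\in(0,1]$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $U_z(c)$ be the Lebesgue measure of $\{t\in[0,2]:c>2^tb(z)\}$, and define
\[
\Psi(S)=\int U_z(d(z,S))\,\mathrm d\mu(z)+\frac4n\,|S| .
\]
The integral lies in $[0,2]$ and, by Fatou's lemma, is lower semicontinuous in the positions of the sites. So $\Psi$ attains its minimum over the finite nonempty subsets of $F$, and minimizers have bounded size. Let $S$ be a minimizer of maximum size. Then adding a site lowers the integral by strictly less than $4/n$.

(a) This is clear if $|S|=1$. Otherwise, deleting $s$ raises the integral by at most $2v_s$, so $2v_s\ge4/n$.

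(b) Suppose not. Apply Lemma~\ref{lem:ball} with $C=d(\cdot,S)$, $\kappa=1$, $K=4$, $m=4/n$ and $\theta=0$. Adding the site $y$ lowers the distance of each $u\in A$ from more than $2\beta$ to at most $\beta$. As $[\beta,2\beta]\subseteq[b(u),4b(u)]$, this lowers $U_u$ by at least $1$, also if $\beta=0$. The integral drops by at least $4/n$, a contradiction.

(c) The points with $d(z,y)<b(z)$ satisfy $d(z,y)<R_{4/n}(y)$, so they have mass at most $4/n$. Every other point of the set in question has $b(z)\le d(z,y)<d(z,S)\le4b(z)$. Adding $y$ lowers its value $U_z$ by at least $\log(1+\eps)\ge\eps$. So these points have mass at most $4/(n\eps)$.
\end{proof}

The next lemma shows that congestion cannot make the loads more extreme.

\begin{lemma}\label{lem:max}
Let $\alpha>0$, and place $k_s\ge1$ identical facilities on each site $s\in S$. In every exact client equilibrium their loads lie between $\min_sv_s/k_s$ and $\max_sv_s/k_s$. The upper bound also holds if one further facility with an arbitrary cost function is present.
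\end{lemma}

\begin{proof}
Co-located identical facilities have equal loads. Let $H\subseteq S$ be the set of sites with maximum load $\overline\ell$. A client in the cell of a site outside $H$ strictly prefers that site to every site of $H$. So $\sum_{s\in H}k_s\overline\ell\le\sum_{s\in H}v_s$, which gives the upper bound. Now let $H$ be the set of sites with minimum load $\underline\ell$. A client in the cell of a site of $H$ strictly prefers it to every site outside $H$. Without a further facility, this gives $\sum_{s\in H}k_s\underline\ell\ge\sum_{s\in H}v_s$.
\end{proof}

We define the placement $\mathsf s_{\mathrm{co}}$ as follows. For $n\le3$, all facilities share one site. For $n\ge4$, take $S$ from Lemma~\ref{lem:sites} and put $n_s\in\{\lfloor nv_s\rfloor,\lceil nv_s\rceil\}$ facilities on each $s\in S$, rounding so that $\sum_sn_s=n$. Since $nv_s\ge2$, we have
\begin{equation}\label{eq:shares}
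n_s\ge2,\qquad \frac2{3n}\le\frac{v_s}{n_s}\le\frac3{2n},\qquad\frac{v_s}{n_s-1}\le\frac3n .
\end{equation}

\begin{theorem}\label{thm:pairs}
Consider $n\ge2$ identical facilities in any market. In $\mathsf s_{\mathrm{co}}$ every facility is co-located with another one. For all $\alpha\in[0,1]$ and $\eps\in(0,1]$, this placement yields a $(6+6/\eps,\eps)$-SPE in which the client mapping at $\mathsf s_{\mathrm{co}}$ is exact.
\end{theorem}

\begin{proof}
For $n\le3$, splitting the clients equally gives every facility load at least $1/3$, which suffices. Let $n\ge4$. At $\mathsf s_{\mathrm{co}}$ we use an exact equilibrium; for $\alpha=0$ we split each cell equally. By Lemma~\ref{lem:max} and~\eqref{eq:shares}, every load is at least $2/(3n)$. It remains to hold a facility that moves to $y$ to a load $\ell'\le\frac4n(1+\frac1\eps)$. Note that all sites of $S$ remain occupied after the move.

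For $\alpha=0$, give the mover exactly the clients in Lemma~\ref{lem:sites}(c), and send all others to a facility that has not moved, on a nearest site of $S$. This is an $\eps$-equilibrium with the required bound.

For $\alpha>0$, take an exact equilibrium of the game in which distances to the mover are multiplied by $1+\eps$. It is an $\eps$-equilibrium of the true game. By Lemma~\ref{lem:max} and~\eqref{eq:shares}, all other facilities have load at most $3/n$. So each client of the mover satisfies
\begin{equation}\label{eq:switch}
(1-\alpha)(1+\eps)\,d(z,y)+\alpha\ell'\le(1-\alpha)\,d(z,S)+\frac{3\alpha}n .
\end{equation}
If $\ell'\le3/n$, we are done. Otherwise~\eqref{eq:switch} implies $(1+\eps)d(z,y)<d(z,S)$, and Lemma~\ref{lem:sites}(c) bounds $\ell'$.
\end{proof}

When travel and waiting costs are comparable, the queue at a successful deviator has the same effect as tolerance. Call a market a \emph{unit network} if $X=F$ consists of all points on the edges of a finite connected graph of total length one, $d$ is the shortest-path distance, and $\mu$ is the length measure. The unit interval is the simplest example. A ball of radius $t\le1$ in a unit network has mass at least $t$. Hence Lemma~\ref{lem:sites}(b) gives $d(z,S)\le16/n$ for $n\ge4$.

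\begin{corollary}\label{cor:network}
For $n\ge2$ identical facilities on a unit network and every $\alpha\in(0,1]$, the placement $\mathsf s_{\mathrm{co}}$ yields a $(14/\sqrt\alpha,0)$-SPE.
\end{corollary}

\begin{proof}
The cases $n\le3$ and $\alpha=1$ are immediate. Otherwise let $\gamma=\alpha/(1-\alpha)$, and suppose that a facility moving to $y$ has load $x/n$ with $x>8$ in an exact equilibrium. Inequality~\eqref{eq:switch} holds with $\eps=0$, so its clients satisfy $d(z,y)+\gamma(x-3)/n\le d(z,S)\le16/n$. Thus $(1+\eta)\,d(z,y)<d(z,S)$ for $\eta=\gamma(x-3)/16$.

Lemma~\ref{lem:sites}(c) gives $x\le4+4/\min\{\eta,1\}$. As $x>8$, this forces $\eta<1$ and $(x-4)^2\le64/\gamma$. Hence
\[
x\le4+\frac8{\sqrt\gamma}=\frac{4\sqrt\alpha+8\sqrt{1-\alpha}}{\sqrt\alpha}\le\frac9{\sqrt\alpha}.
\]
The bound $x\le9/\sqrt\alpha$ also holds if $x\le8$. All loads at $\mathsf s_{\mathrm{co}}$ are at least $2/(3n)$, so the claim follows.
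\end{proof}

\subsection{Quality of the $(\rho,\eps)$-SPE}

The co-located placement also gives a guarantee to each client. The \emph{social cost} is the integral of the clients' costs.

\begin{corollary}
Consider $n\ge4$ identical facilities in a market with $F=X$. In an exact client equilibrium for $\mathsf s_{\mathrm{co}}$, a client at $z$ pays at most $4(1-\alpha)R_{4/n}(z)+3\alpha/(2n)$. On a unit network with $\alpha>0$, the social cost is at most $16/\alpha$ times the minimum over all placements and client mappings.
\end{corollary}

\begin{proof}
Her nearest site is within distance $4b(z)\le4R_{4/n}(z)$. For $\alpha>0$, the facilities there have load at most $3/(2n)$ by Lemma~\ref{lem:max} and~\eqref{eq:shares}. On a unit network she therefore pays at most $16/n$, while every placement and client mapping has social cost at least $\alpha\sum_i\ell_i^2\ge\alpha/n$.
\end{proof}

\section{Conclusion}

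For facilities that may differ by a fixed ratio $\kappa>1$, and for any $\alpha<1$, Kohlberg's model has approximate equilibria with one factor for all finite markets if and only if clients have positive tolerance. The necessary factor is polynomial in $1/\eps$, with an exponent between $1/3$ and $1$. For identical facilities and tolerant clients, a constant factor is compatible with co-locating every facility in every compact market.

Two questions remain. The first is the correct exponent. The second is whether identical facilities and exact clients admit a universal constant. Our lower bound needs two levels of attractiveness, and it uses very large markets with no geometric structure, so it also leaves room for positive results on planar networks.

\begin{thebibliography}{99}\small

\bibitem{Anbalagan} Y.~Anbalagan, H.~Huang, S.~Lovett, S.~Norin, A.~Vetta, and H.~Wu. Large supports are required for well-supported Nash equilibria. In \emph{APPROX/RANDOM}, 2015. Theorem numbering as in arXiv:1504.03602.

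\bibitem{Bhaskar} U.~Bhaskar and S.~Pyne. Nearly tight bounds on approximate equilibria in spatial competition on the line. arXiv:2405.04696, 2024.

\bibitem{ChenRoughgarden} H.-L.~Chen and T.~Roughgarden. Network design with weighted players. In \emph{SPAA}, 2006.

\bibitem{ChenFain} X.~Chen, B.~Fain, L.~Lyu, and K.~Munagala. Proportionally fair clustering. In \emph{ICML}, 2019.

\bibitem{Durr} C.~D\"urr and N.~K.~Thang. Nash equilibria in Voronoi games on graphs. In \emph{ESA}, 2007.

\bibitem{Eaton} B.~C.~Eaton and R.~G.~Lipsey. The principle of minimum differentiation reconsidered: Some new developments in the theory of spatial competition. \emph{Review of Economic Studies}, 42, 1975.

\bibitem{Feldotto} M.~Feldotto, P.~Lenzner, L.~Molitor, and A.~Skopalik. From Hotelling to load balancing: Approximation and the principle of minimum differentiation. arXiv:1903.04265, 2019.

\bibitem{Fournier} G.~Fournier. General distribution of consumers in pure Hotelling games. \emph{International Journal of Game Theory}, 48, 2019.

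\bibitem{FournierScarsini} G.~Fournier and M.~Scarsini. Location games on networks: Existence and efficiency of equilibria. \emph{Mathematics of Operations Research}, 44, 2019.

\bibitem{Greenberg} J.~Greenberg and S.~Weber. Multiparty equilibria under proportional representation. \emph{American Political Science Review}, 79, 1985.

\bibitem{Haight} J.~A.~Haight. Difference covers which have small $k$-sums for any $k$. \emph{Mathematika}, 20, 1973.

\bibitem{Hotelling} H.~Hotelling. Stability in competition. \emph{Economic Journal}, 39, 1929.

\bibitem{Jiang} Z.~Jiang, K.~Munagala, and K.~Wang. Approximately stable committee selection. In \emph{STOC}, 2020.

\bibitem{Jung} C.~Jung, S.~Kannan, and N.~Lutz. Service in your neighborhood: Fairness in center location. In \emph{FORC}, 2020.

\bibitem{Kohlberg} E.~Kohlberg. Equilibrium store locations when consumers minimize travel time plus waiting time. \emph{Economics Letters}, 11, 1983.

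\bibitem{K21} S.~Krogmann, P.~Lenzner, L.~Molitor, and A.~Skopalik. Two-stage facility location games with strategic clients and facilities. In \emph{IJCAI}, 2021.

\bibitem{K23} S.~Krogmann, P.~Lenzner, and A.~Skopalik. Strategic facility location with clients that minimize total waiting time. In \emph{AAAI}, 2023.

\bibitem{K24} S.~Krogmann, P.~Lenzner, A.~Skopalik, M.~Uetz, and M.~C.~Vos. Equilibria in two-stage facility location with atomic clients. In \emph{IJCAI}, 2024.

\bibitem{Mahmassani} H.~S.~Mahmassani and G.-L.~Chang. On boundedly rational user equilibrium in transportation systems. \emph{Transportation Science}, 21, 1987.

\bibitem{Milchtaich} I.~Milchtaich. Generic uniqueness of equilibrium in large crowding games. \emph{Mathematics of Operations Research}, 25, 2000.

\bibitem{Peters} H.~Peters, M.~Schr\"oder, and D.~Vermeulen. Hotelling's location model with negative network externalities. \emph{International Journal of Game Theory}, 47, 2018.

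\bibitem{Reilly} W.~J.~Reilly. \emph{The Law of Retail Gravitation}. New York, 1931.

\bibitem{Schmeidler} D.~Schmeidler. Equilibrium points of nonatomic games. \emph{Journal of Statistical Physics}, 7, 1973.

\bibitem{Vetta} A.~Vetta. Nash equilibria in competitive societies, with applications to facility location, traffic routing and auctions. In \emph{FOCS}, 2002.

\end{thebibliography}

\end{document}
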